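# Sign-convexity and the decomposition of vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A vector equilibrium problem with values in $\mathbb R^n$ is called decomposable if each weak solution is a proper solution, in Geoffrion's sense, of a subproblem formed by some of its components. Popovici proved decomposability for bifunctions that are subconvexlike in their second argument. We replace this hypothesis by a two-point condition on signs, which is necessary and sufficient for the problem and all its subproblems to be decomposable. We then prove decomposability for locally Lipschitz components with compact zero sublevel sets, provided that the subproblems have no spurious stationary points. Finally, on an open convex set, we determine the greatest class of continuous functions that contains the linear ones and whose members always form decomposable problems on compact convex subsets. Its continuously differentiable members are exactly the pseudoconvex functions. For components in this class and a compact convex feasible set of dimension $d$, subproblems with at most $d+1$ components suffice.

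**Keywords** Vector equilibrium problem · Proper efficiency · Pareto reducibility · Generalized convexity · Decomposition

## 1 Introduction

The equilibrium problem of Muu and Oettli (1992) and Blum and Oettli (1994) provides a common language for optimization, variational inequalities and games. Its vector version (Bianchi et al. 1997; Ansari 2000) admits several concepts of solution. When the values lie in $\mathbb R^n$, ordered componentwise, these concepts can be compared through the subproblems obtained by discarding some components.

Lowe et al. (1984) showed that the weakly efficient points of a convex multi-criteria problem are the efficient points of its subproblems. Malivert and Boissard (1994) extended this to explicitly quasiconvex criteria that are upper semicontinuous along segments, and Popovici (2005) studied the property under the name of Pareto reducibility. Ward (1989) and Plastria (2020) bounded the number of criteria needed in terms of the dimension.

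A stronger property requires the solutions of the subproblems to be *proper*, that is, to have bounded trade-offs. It was established by Pourkarimi and Soleimani-damaneh (2015, Theorem 3.5) for convexlike optimization problems, and by Popovici (2017, Theorem 3) for equilibrium problems that are subconvexlike in the second argument. Both proofs rely on linear scalarization. The quasiconvexity hypotheses mentioned above do not imply this stronger property.

In this paper we determine how far Popovici's theorem extends. Since subconvexlikeness passes to subproblems, that theorem decomposes every subproblem as well as the given problem. Our main result, Theorem 3, characterizes this conclusion by a two-point condition, with no structure assumed on the feasible set. Two further results apply to problems for which linear scalarization fails. Theorem 4 replaces convexity by the absence of spurious stationary points, under Lipschitz and compactness assumptions. Theorem 5 identifies the optimal hypothesis on individual continuous components, when these are defined on an open convex set and the feasible set ranges over its compact convex subsets. For $C^1$ components, that hypothesis is pseudoconvexity.

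Section 2 introduces sign-convex sets and characterizes them in the outcome space. Section 3 deals with vector equilibrium problems and a piecewise linear scalarization. Section 4 contains the decomposition theorems and examples showing their limits.

## 2 Multi-criteria optimization and sign-convex sets

Let $I_n=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. For $u\in\mathbb R^n$ put
$$N(u)=\{i\in I_n\mid u_i<0\}.$$

Throughout this section $S$ is a subset of $\mathbb R^n$ containing the origin. Given a nonempty set $I\subseteq I_n$, we say that the origin is:

- *weakly $I$-minimal* in $S$ if there is no $w\in S$ with $I\subseteq N(w)$;
- *properly $I$-minimal* in $S$ (Geoffrion 1968) if there is $\mu>0$ such that, whenever $u\in S$, $j\in I$ and $u_j<0$, some $i\in I\setminus\{j\}$ satisfies $\mu u_i\ge -u_j$.

Proper $I$-minimality implies weak $I$-minimality, and the two coincide when $|I|=1$. Weak $I$-minimality implies weak $J$-minimality for every $J\supseteq I$.

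We call $I$ *irreducible* if it is minimal, with respect to inclusion, among the nonempty sets for which the origin is weakly minimal. Every set of the latter kind contains an irreducible one.

For $\kappa\ge1$ define
$$\psi_\kappa(a)=\max\{\kappa a,\ a/\kappa\},\qquad \Psi_\kappa(u)=(\psi_\kappa(u_1),\dots,\psi_\kappa(u_n)).$$
Thus $\psi_\kappa$ multiplies losses by $\kappa$ and divides gains by $\kappa$. It is strictly increasing, positively homogeneous and sign-preserving, and $\psi_\kappa(a)$ is nondecreasing in $\kappa$. Moreover, $\psi_\kappa\circ\psi_\lambda=\psi_{\kappa\lambda}$ and $\psi_\kappa(-\psi_{\kappa^2}(b))=-\psi_\kappa(b)$. The last identity gives
$$\psi_\kappa(a)+\psi_\kappa(b)<0\iff a+\psi_{\kappa^2}(b)<0. \tag{1}$$

The following lemma is a form of the conic scalarization of Gasimov (2001); see also Zamani and Soleimani-damaneh (2019). We include its short proof.

**Lemma 1** *For every nonempty $I\subseteq I_n$ the following assertions are equivalent:*

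1° *The origin is properly $I$-minimal in $S$.*

2° *There is $\kappa\ge1$ such that $\sum_{i\in I}\psi_\kappa(u_i)\ge0$ for all $u\in S$.*

3° *There are $\kappa\ge1$ and $c_i>0$ $(i\in I)$ such that $\sum_{i\in I}c_i\psi_\kappa(u_i)\ge0$ for all $u\in S$.*

*Proof* Assume 1°, let $u\in S$, and put $P=\max_{i\in I}u_i^+$. Then $u_i\ge-\mu P$ for all $i\in I$. If $P=0$, the sum in 2° vanishes. Otherwise it is at least $\kappa P-|I|\mu P/\kappa$, which is nonnegative when $\kappa^2\ge|I|\mu$. Hence 1° implies 2°, and 2° clearly implies 3°.

Assume 3°, and let $u\in S$ and $j\in I$ satisfy $u_j<0$. Then
$$0<-c_ju_j/\kappa\le\sum_{i\in I\setminus\{j\}}c_i\psi_\kappa(u_i).$$
So the largest $u_i$ with $i\in I\setminus\{j\}$ is positive, and it satisfies $\mu u_i\ge-u_j$ for $\mu=\kappa^2\sum_{k\in I}c_k/\min_{k\in I}c_k$. □

**Definition 1** The set $S$ is *sign-convex* if there is $\kappa\ge1$ such that, for all $u,v\in S$ and $t\in[0,1]$, some $w\in S$ satisfies
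$$N\big((1-t)\Psi_\kappa(u)+t\Psi_\kappa(v)\big)\subseteq N(w). \tag{2}$$

Only the signs of $w$ matter here, and $w$ has to be negative only in those coordinates where the weighted gain exceeds $\kappa^2$ times the weighted loss.

**Theorem 1** *The following assertions are equivalent:*

1° *$S$ is sign-convex.*

2° *For each $v\in S$ there is $r\in\mathbb R^n$ with $N(v)\subseteq N(r)$ such that, for all $u\in S$ and $s>0$, some $w\in S$ satisfies $N(u+sr)\subseteq N(w)$.*

3° *The origin is properly $I$-minimal for every irreducible set $I$.*

4° *Whenever the origin is weakly $J$-minimal, it is properly $I$-minimal for some nonempty $I\subseteq J$.*

5° *There is $\kappa\ge1$ such that, for each $p\in\operatorname{conv}\Psi_\kappa(S)$, some $w\in S$ satisfies $N(p)\subseteq N(w)$.*

*Proof* 1° ⇒ 2°. Take $r=\Psi_{\kappa^2}(v)$, so that $N(r)=N(v)$. By (1) and homogeneity,
$$N(u+sr)=N\big(\Psi_\kappa(u)+s\Psi_\kappa(v)\big).$$
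It remains to apply (2) with $t=s/(1+s)$.

2° ⇒ 3°. Let $I$ be irreducible. We may assume that $|I|\ge2$. Fix $j\in I$ and put $J=I\setminus\{j\}$. By irreducibility there is $v\in S$ with $J\subseteq N(v)$. Let $r$ correspond to $v$ as in 2°, and put $\delta=\min_{i\in J}(-r_i)>0$.

Consider $u\in S$ with $u_j<0$, and let $P=\max_{i\in J}u_i^+$. For every $s>P/\delta$ we have $J\subseteq N(u+sr)$. If also $j\in N(u+sr)$, then 2° would provide $w\in S$ with $I\subseteq N(w)$, contrary to weak $I$-minimality. Hence $u_j+sr_j\ge0$. Letting $s\downarrow P/\delta$, we obtain
$$0<-u_j\le (r_j/\delta)P.$$
In particular $P>0$, so $P=u_i$ for some $i\in J$. The number $r_j/\delta$ does not depend on $u$. As there are finitely many $j$, the origin is properly $I$-minimal.

3° ⇒ 5°. By Lemma 1 and monotonicity in $\kappa$, there is one $\kappa$ such that $\sum_{i\in I}\psi_\kappa(u_i)\ge0$ for all $u\in S$ and all irreducible $I$. Consequently, every $p\in\operatorname{conv}\Psi_\kappa(S)$ satisfies $\sum_{i\in I}p_i\ge0$ for all irreducible $I$. So $N(p)$ contains no irreducible set. Either $N(p)$ is empty, or the origin is not weakly $N(p)$-minimal. In both cases the required $w$ exists.

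The implication 5° ⇒ 1° is immediate. Also, 3° implies 4°, because every $J$ as in 4° contains an irreducible set. Finally, assume 4° and let $J$ be irreducible. The subset $I$ provided by 4° makes the origin weakly minimal, so it equals $J$. This gives 3°. □

*Remark 1* In the implication 2° ⇒ 3°, the vector $v$ acts as a Slater point for the components other than $j$. For convex problems, the link between proper efficiency and the stability of such constrained problems goes back to Benson and Morin (1977). Here the Slater points are supplied by irreducibility, and 2° replaces convexity.

## 3 Vector equilibrium problems and their scalarization

From now on $D$ is a nonempty set and $f=(f_1,\dots,f_n):D\times D\to\mathbb R^n$ satisfies $f(x,x)=0$ for all $x\in D$. Thus each set $f(x,D)=\{f(x,y)\mid y\in D\}$ contains the origin.

For nonempty $I\subseteq I_n$ write $f_I=(f_i)_{i\in I}$. The *weak solutions* and *proper solutions* of the subproblem governed by $f_I$ form the sets
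$$\begin{aligned}
\text{w-eq}(D\mid f_I)&=\{x\in D\mid 0\text{ is weakly $I$-minimal in }f(x,D)\},\\
\text{p-eq}(D\mid f_I)&=\{x\in D\mid 0\text{ is properly $I$-minimal in }f(x,D)\}.
\end{aligned}$$
These are the notions used by Popovici (2017). For $I=\{i\}$, both sets consist of the points $x$ with $f_i(x,y)\ge0$ for all $y\in D$. We say that $I$ is *irreducible at $x$* if it is irreducible for $S=f(x,D)$.

Minimizing a function $F:D\to\mathbb R^n$ corresponds to the bifunction $f(x,y)=F(y)-F(x)$, which we call the *bifunction of $F$*.

Lemma 1 yields a description, valid for every $f$, of the points that are proper solutions of some subproblem.

**Theorem 2** *For each $x\in D$ the following assertions are equivalent:*

1° *$x\in\text{p-eq}(D\mid f_I)$ for some nonempty $I\subseteq I_n$.*

2° *There are $\kappa\ge1$ and $c\in\mathbb R^n_+\setminus\{0\}$ such that $\langle c,\Psi_\kappa(f(x,y))\rangle\ge0$ for all $y\in D$.*

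3° *There is $\kappa\ge1$ such that $\operatorname{conv}\Psi_\kappa(f(x,D))$ does not meet $-\operatorname{int}\mathbb R^n_+$.*

*Proof* Lemma 1, with $I=\{i\mid c_i>0\}$, gives the equivalence of 1° and 2°. Clearly 2° implies 3°. The converse follows by separating the two convex sets in 3°. □

Linear scalarization is the case $\kappa=1$.

We call $f$ *sign-convexlike* if $f(x,D)$ is sign-convex for every $x\in D$; the constant $\kappa$ may depend on $x$.

Recall that $f$ is *subconvexlike in its second argument* exactly when $\operatorname{cl}(f(x,D)+\mathbb R^n_+)$ is convex for each $x$ (Breckner and Kassay 1997). It is *nearly subconvexlike* in that argument when $\operatorname{cl}\operatorname{cone}(f(x,D)+\mathbb R^n_+)$ is convex for each $x$ (Yang et al. 2001). The first property implies the second.

**Lemma 2** *The bifunction $f$ is sign-convexlike in each of the following cases:*

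1° *$f$ is nearly subconvexlike in its second argument.*

2° *$f_i(x,y)=p_i(x,y)h_i(x,y)$ for all $i,x,y$, where $h$ is sign-convexlike and, for each $x$, the values $p_i(x,y)$ lie in a compact subinterval of $]0,\infty[$.*

*Proof* Fix $x$. In case 1° take $\kappa=1$, and let $p$ be a convex combination of two points of $f(x,D)$. We may assume that $N(p)\neq\emptyset$. The open set $\{q\mid N(p)\subseteq N(q)\}$ contains $p$. It therefore contains a point $\lambda(w+e)$ with $\lambda\ge0$, $w\in f(x,D)$ and $e\in\mathbb R^n_+$. Necessarily $\lambda>0$ and $N(p)\subseteq N(w)$.

In case 2°, let $\kappa$ be a constant for $h(x,D)$, and let all the weights lie in $[1/\lambda,\lambda]$. Then $h_i(x,y)\le\psi_\lambda(f_i(x,y))$, so
$$\Psi_\kappa(h(x,y))\le\Psi_{\kappa\lambda}(f(x,y)).$$
Since $f$ and $h$ have the same signs, (2) holds for $f(x,D)$ with the constant $\kappa\lambda$. □

*Remark 2* Componentwise weights of this kind occur in the pseudolinear programs of Chew and Choo (1984) and the V-invex programs of Jeyakumar and Mond (1992).

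Case 2° covers the bifunction of $F=(a_i/b_i)_{i\in I_n}$ on any convex set, if each $a_i$ is nonnegative and convex and each $b_i$ is concave, bounded, and bounded below by a positive constant. Indeed, one takes $p_i(x,y)=1/b_i(y)$ and $h_i(x,y)=a_i(y)-F_i(x)b_i(y)$, which is convex in $y$.

## 4 Decomposition of vector equilibrium problems

For nonempty $J\subseteq I_n$ consider the equality
$$\text{w-eq}(D\mid f_J)=\bigcup_{\emptyset\ne I\subseteq J}\text{p-eq}(D\mid f_I). \tag{3}$$
The inclusion "$\supseteq$" always holds. We call $f$ *decomposable* if (3) holds for $J=I_n$, and *completely decomposable* if it holds for every nonempty $J$.

**Theorem 3** *The following assertions are equivalent:*

1° *$f$ is completely decomposable.*

2° *$f$ is sign-convexlike.*

3° *For every $x\in D$ and every set $I$ irreducible at $x$, we have $x\in\text{p-eq}(D\mid f_I)$.*

*Proof* These are assertions 4°, 1° and 3° of Theorem 1, respectively, required of $S=f(x,D)$ for every $x\in D$. □

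**Corollary 1** *In both cases of Lemma 2, $f$ is completely decomposable. In particular, this holds if $f$ is subconvexlike in its second argument.*

*Proof* Combine Lemma 2 and Theorem 3. □

*Remark 3* The last sentence of Corollary 1 recovers Theorem 3 of Popovici (2017). By our Theorem 3, every sufficient condition for decomposability that passes to subproblems implies sign-convexlikeness.

The word "completely" is needed for necessity, since appending a zero component makes any bifunction decomposable. Decomposability alone is equivalent to the validity of Theorem 2 (3°) at every weak solution.

We now establish complete decomposability from local information. Let $(D,\rho)$ be a metric space. A point $y$ is *stationary* for $m:D\to\mathbb R$ if there are $z^k\to y$ and positive numbers $\varepsilon_k\to0$ such that $z^k$ is a local minimizer of $m+\varepsilon_k\rho(\cdot,z^k)$ for each $k$. For a $C^1$ function on $\mathbb R^d$ this means that $\nabla m(y)=0$.

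**Theorem 4** *Let $(D,\rho)$ be a metric space. Assume that for every $x\in D$:*

(a) *each $f_i(x,\cdot)$ is locally Lipschitz, and each set $\{y\in D\mid f_i(x,y)\le0\}$ is compact;*

(b) *if $\emptyset\neq J\subsetneq I_n$ and the function $m_J=\max_{i\in J}f_i(x,\cdot)$ takes a negative value, then no zero of $m_J$ is stationary for $m_J$.*

*Then $f$ is completely decomposable.*

Condition (b) excludes *spurious* stationary points, meaning those at level zero that are not global minimizers. The proof uses the perturbation argument behind Ekeland's (1974) principle.

*Proof* We verify Theorem 3 (3°). Let $I$ be irreducible at $x$, write $g_i=f_i(x,\cdot)$, and suppose that $x\notin\text{p-eq}(D\mid f_I)$. Then $|I|\ge2$.

Geoffrion's condition fails for $\mu=k^2$ for every positive integer $k$. Hence there are $j\in I$ and, for infinitely many $k$, points $y^k\in D$ such that, with $J=I\setminus\{j\}$,
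$$a_k:=-g_j(y^k)>0,\qquad m_J(y^k)<a_k/k^2.$$
We consider only these $k$.

On the compact set $Z=\{y\in D\mid g_j(y)\le0\}$, the function $g_j$ is bounded and is Lipschitz with some constant $L$. In particular, $(a_k)$ is bounded. On the open set $U=\{y\in D\mid g_j(y)<0\}\subseteq Z$ we have $m_J\ge0$, because $x\in\text{w-eq}(D\mid f_I)$.

Let $z^k$ minimize $m_J^++k^{-1}\rho(\cdot,y^k)$ over $Z$. Comparison with $y^k$ gives
$$m_J^+(z^k)\le a_k/k^2,\qquad \rho(z^k,y^k)\le a_k/k.$$
For $k>L$ it follows that $g_j(z^k)\le-a_k+La_k/k<0$, so $z^k\in U$. Since $m_J=m_J^+$ on $U$, minimality and the triangle inequality yield
$$m_J(z^k)\le m_J(y)+k^{-1}\rho(y,z^k)\qquad\text{for all }y\in U.$$

Moreover, $m_J(z^k)\to0$. A subsequence of $(z^k)$ converges in $Z$, and its limit is therefore a stationary zero of $m_J$. But $m_J$ takes a negative value, by irreducibility of $I$. This contradicts (b). □

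For example, Theorem 4 applies to the bifunction of any two $C^1$ functions on $\mathbb R^d$ that have compact sublevel sets and whose critical points are global minimizers. Such functions need not be quasiconvex, as the function $(1-y_1)^2+100(y_2-y_1^2)^2$ shows.

In the rest of the paper $X$ is a real normed space with dual $X^*$. For a locally Lipschitz function $g$, its directional derivative in the sense of Clarke (1983) is
$$g^\circ(y;v)=\limsup_{y'\to y,\ t\downarrow0}\frac{g(y'+tv)-g(y')}{t}.$$
We call $g$ *pseudoconvex* if $g(z)<g(y)$ implies $g^\circ(y;z-y)<0$. For $C^1$ functions this is the usual notion.

**Corollary 2** *Let $D\subseteq X$ be convex. Assume that, for all $x\in D$ and $i\in I_n$, the function $f_i(x,\cdot)$ is the restriction of a locally Lipschitz function $g_i$, defined on an open set containing $D$, such that $\{y\in D\mid g_i(y)\le0\}$ is compact and*
$$y,z\in D,\quad g_i(z)<0=g_i(y)\ \Longrightarrow\ g_i^\circ(y;z-y)<0. \tag{4}$$
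*Then $f$ is completely decomposable. If $\dim D=d<\infty$, the union in (3) may be restricted to sets with $|I|\le d+1$.*

*Proof* Fix $x$. We check condition (b) of Theorem 4. Let $y,z\in D$ satisfy $m_J(z)<0=m_J(y)$, and put $A=\{i\in J\mid g_i(y)=0\}$. By (4), there is $c>0$ such that
$$g_i(y'+t(z-y))\le g_i(y')-2ct$$
for $i\in A$, all $y'$ near $y$ and all small $t>0$. By the Lipschitz property, replacing the direction $z-y$ by $z-y'$ changes the left side by at most $ct$ when $y'$ is sufficiently near $y$. Since $m_J=m_A$ near $y$, we obtain
$$m_J(y'+t(z-y'))\le m_J(y')-ct$$
for all $y'\in D$ near $y$ and all small $t>0$. Such a point $y'$ cannot minimize $m_J+\varepsilon\|\cdot-y'\|$ locally on $D$ if $\varepsilon\|z-y'\|<c$. Thus $y$ is not stationary, and Theorem 4 applies.

Next, each set $L_i=\{y\in D\mid g_i(y)<0\}$ is convex. Otherwise some segment $[a,b]$ with $a,b\in L_i$ contains a zero of $g_i$. Let $y$ be the zero nearest to $a$. By (4) with $z=b$, we have $g_i(y-t(b-y))>g_i(y)=0$ for small $t>0$. This is impossible, since $g_i<0$ on $[a,y[$.

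The irreducible sets at $x$ are the minimal nonempty sets $I$ with $\bigcap_{i\in I}L_i=\emptyset$. By Helly's theorem they have at most $d+1$ elements. Theorem 3 (3°) completes the proof. □

Our last theorem determines which individual components can be admitted. Let $\Omega\subseteq X$ be nonempty, open and convex. Denote by $\mathcal P(\Omega)$ the class of continuous functions $G:\Omega\to\mathbb R$ with the following two properties.

(P1) $G$ is semistrictly quasiconvex: if $G(b)<G(a)$, then $G<G(a)$ on $]a,b]$.

(P2) Let $x\in\Omega$ be such that $L=\{y\in\Omega\mid G(y)<G(x)\}$ is nonempty, and let $\ell\in X^*$ satisfy $\ell(y-x)<0$ for all $y\in L$. Then for every compact convex set $C\subseteq\Omega$ there is $\kappa\ge1$ such that
$$\ell(y-x)\le\psi_\kappa\big(G(y)-G(x)\big)\qquad\text{for all }y\in C. \tag{5}$$

A continuous function satisfying (P1) is quasiconvex (Karamardian 1967). So the set $L$ in (P2) is open and convex, and by (P1) its closure contains $x$. Inequality (5) is related to the lower subgradients of Plastria (1985), but it also controls $G$ above the level $G(x)$.

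**Theorem 5** *The following assertions hold:*

1° *If $D\subseteq\Omega$ is compact and convex, and every $f_i(x,\cdot)$ is the restriction of a member of $\mathcal P(\Omega)$, then $f$ is completely decomposable. If $\dim D=d<\infty$, the union in (3) may be restricted to sets with $|I|\le d+1$.*

2° *If $G:\Omega\to\mathbb R$ is continuous and $G\notin\mathcal P(\Omega)$, then there are $\ell\in X^*$ and a compact convex set $D\subseteq\Omega$ on which the bifunction of $(G,\ell)$ is not decomposable.*

3° *Every locally Lipschitz pseudoconvex function on $\Omega$, in particular every continuous convex function, belongs to $\mathcal P(\Omega)$. A $C^1$ function belongs to $\mathcal P(\Omega)$ if and only if it is pseudoconvex.*

*Proof* 1° Let $I$ be irreducible at $x$, with $|I|\ge2$. Let $g_i\in\mathcal P(\Omega)$ extend $f_i(x,\cdot)$. For $i\in I$, the set $L_i=\{y\in\Omega\mid g_i(y)<0\}$ is nonempty by irreducibility. It is open and convex, and its closure contains $x$.

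The product $\prod_{i\in I}L_i$ does not meet the convex set $\{(y,\dots,y)\mid y\in D\}$. By separation, there are $\ell_i\in X^*$, not all zero, such that
$$\sum_{i\in I}\ell_i(y_i-x)\le\sum_{i\in I}\ell_i(y-x)\qquad\text{for all }y_i\in L_i,\ y\in D.$$
Letting all $y_i$ tend to $x$ shows that the right side is nonnegative on $D$. Taking $y=x$ and letting all but one of the $y_i$ tend to $x$ shows that $\ell_i(\cdot-x)\le0$ on $L_i$.

For $i$ in the nonempty set $I'=\{i\in I\mid\ell_i\ne0\}$, the last inequality is strict, because $L_i$ is open. Hence (P2), with $C=D$ and a common $\kappa$, gives
$$\sum_{i\in I'}\psi_\kappa(g_i(y))\ge\sum_{i\in I}\ell_i(y-x)\ge0\qquad\text{for all }y\in D.$$
By Lemma 1, $x\in\text{p-eq}(D\mid f_{I'})$, and irreducibility forces $I'=I$. Theorem 3 now gives complete decomposability. The bound on $|I|$ follows from Helly's theorem, applied to the sets $L_i\cap D$.

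2° Suppose first that (P1) fails. Then there are $a,b\in\Omega$ and $\tau\in\,]0,1[$ such that $\varphi(t)=G(a+t(b-a))$ satisfies $\varphi(1)<\varphi(0)\le\varphi(\tau)$. We claim that there are $0\le\alpha<\beta<1$ with
$$\varphi(1)<\varphi(\alpha)=\varphi(\beta)=\min_{[\alpha,\beta]}\varphi.$$
If $\varphi\ge\varphi(\tau)$ on $[0,\tau]$, take $\alpha=0$ and $\beta=\tau$. Otherwise, choose $\sigma\in[0,\tau[$ and $\lambda$ with $\max\{\varphi(\sigma),\varphi(1)\}<\lambda<\varphi(\tau)$. Then take for $]\alpha,\beta[$ the connected component of $\{t\in[0,1]\mid\varphi(t)>\lambda\}$ containing $\tau$.

Let $D=\{a+t(b-a)\mid\alpha\le t\le1\}$ and $x=a+\beta(b-a)$, and choose $\ell\in X^*$ with $\ell(b-a)=1$. For the bifunction $f$ of $(G,\ell)$,
$$f(x,D)=\{(\varphi(t)-\varphi(\beta),\ t-\beta)\mid\alpha\le t\le1\}.$$
None of these vectors is negative in both coordinates, so $x$ is a weak solution. The value at $t=1$ shows that $x$ does not solve the first scalar subproblem. The value at $t=\alpha$ is $(0,\alpha-\beta)$. It shows that $x$ does not solve the second scalar subproblem and is not a proper solution of the full problem. So $f$ is not decomposable.

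Suppose now that (P2) fails for some $x$, $\ell$ and $C$. Choose $z\in L$, and choose $s>0$ so small that $z'=x+s(x-z)\in\Omega$. Then $\ell(z'-x)>0$. The set $D=\operatorname{conv}(C\cup\{z,z'\})$ is compact and convex, lies in $\Omega$, and contains $x$.

For the bifunction of $(G,-\ell)$ on $D$, the point $x$ is a weak solution, since $-\ell(y-x)>0$ on $L$. The points $z$ and $z'$ show that $x$ solves neither scalar subproblem. If $x$ were a proper solution, Lemma 1 would give $\kappa\ge1$ with
$$\psi_\kappa(-\ell(y-x))+\psi_\kappa(G(y)-G(x))\ge0\qquad\text{for all }y\in D.$$
By (1), inequality (5) would then hold with the constant $\kappa^2$, a contradiction.

3° Let $G$ be locally Lipschitz and pseudoconvex. By Corollary 2, the bifunction of $(G,\ell)$ is decomposable on every compact convex subset of $\Omega$, for every $\ell\in X^*$. Hence $G\in\mathcal P(\Omega)$ by 2°.

Conversely, let $G\in\mathcal P(\Omega)$ be of class $C^1$, and let $G(z)<G(x)$. Separating $x$ from the open convex set $L$ gives a functional $\ell$ as in (P2), and $\ell(x-z)>0$. Apply (5) on a short segment starting at $x$ in the direction $x-z$. For all small $s>0$ we get
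$$G(x+s(x-z))-G(x)\ge s\,\ell(x-z)/\kappa.$$
Therefore $G'(x)(z-x)<0$, and $G$ is pseudoconvex. □

**Corollary 3** *Let $\mathcal G$ be a class of continuous real functions on $\Omega$ containing the restrictions of all members of $X^*$. The bifunction of every finite tuple from $\mathcal G$ is decomposable on every compact convex subset of $\Omega$ if and only if $\mathcal G\subseteq\mathcal P(\Omega)$. If $\mathcal G$ consists of $C^1$ functions, this holds if and only if all its members are pseudoconvex.*

*Proof* Adding a constant preserves membership in $\mathcal P(\Omega)$, so the assertion follows from Theorem 5. □

We close with four examples. In each, $f$ is the bifunction of the given function $F$.

*Example 1* Our results go strictly beyond linear scalarization. Let $D=[0,1]^2$ and $F(y)=(y_1,\,-y_1-y_1^2,\,y_2)$. The components are smooth and pseudoconvex on $]-\tfrac12,\infty[\,\times\mathbb R$, so $f$ is completely decomposable. The point $x=(\tfrac12,1)$ is a weak solution, and $f(x,D)$ contains
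$$u=(-\tfrac12,\tfrac34,-1),\qquad v=(\tfrac12,-\tfrac54,-1).$$
All coordinates of $3u+2v$ are negative. Hence $x$ solves no linear scalarization with nonzero nonnegative weights, and $f$ is not even nearly subconvexlike in its second argument. The only irreducible set at $x$ is $\{1,2\}$, and $x$ is a proper solution of that subproblem.

*Example 2* Quasiconvexity does not suffice. Let $D=[-1,1]$ and $F(y)=(y^3,-y)$. Both components are smooth and strictly monotone. The weak solution $x=0$ solves neither scalar subproblem. It is not proper, because $y/y^3\to\infty$ as $y\downarrow0$.

Since $a^3+b^3$ has the sign of $a+b$, the set $f(0,D)$ satisfies (2) with $\kappa=1$ and $t=\tfrac12$. Thus Definition 1 cannot be reduced to midpoints.

*Example 3* Compactness cannot be omitted from Theorem 4, Corollary 2 or Theorem 5 (1°). Let $D=[0,\infty[$ and $F(y)=(-y,\arctan y)$. Both components are smooth and pseudoconvex on $\mathbb R$. The weak solution $x=1$ solves neither scalar subproblem. It is not proper, because as $y\to\infty$ the gain in the first component is unbounded while the loss in the second is bounded.

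*Example 4* The bound $d+1$ is sharp. Let $D=[-1,1]^d$ and $F(y)=(y_1,\dots,y_d,\,-y_1-\dots-y_d)$. The origin is a weak solution, but any $d$ of the components can be made negative simultaneously. So the only irreducible set at the origin is $I_{d+1}$.
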